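\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\infP}{\inf(\mathbf{P})}
\newcommand{\supD}{\sup(\mathbf{D})}
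\newcommand{\infC}{\inf(\mathbf{C})}
\newcommand{\GR}{G_I^{\mathrm{ReLU}}}

\title{The Duality Gap of Multi-Branch Neural Networks Is\\ Governed by the Smoothness of the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Shao and Salakhutdinov proved that a neural network with $I$ branches has duality gap $O(1/I)$, under an assumption that makes the loss affine in the network output. They asked for an extension to general losses. We answer this question with matching upper and lower bounds. For \emph{arbitrary branches} and a convex loss, we bound the gap by the modulus of smoothness of the loss, evaluated at a scale set by the Kolmogorov widths of the branches. For every Lipschitz convex margin loss, we determine the worst-case gap up to an additive $O(1/I)$. For the hinge loss and branches with range $2B$, it is $B/\sqrt{2\pi I}+O(1/I)$. Among Lipschitz margin losses, the rate $1/I$ holds exactly for the convex ones with Lipschitz derivative. For \emph{one-hidden-layer ReLU networks} on $\R^d$ with bounded weights, weight decay and hinge loss, we show that the worst-case gap is $I^{-\min\{1,\frac12+\frac{3}{2(d-1)}\}}$ up to logarithmic factors. The results cover both population and empirical risks.
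\end{abstract}

\section{Introduction}
Many neural networks average the outputs of parallel sub-networks, and averaging has a convexifying effect on the training problem. This effect can be measured by the duality gap. Zhang, Shao and Salakhutdinov~\cite{ZSS} showed that with $I$ branches and a regularization constraint, the gap is at most $2\Delta_{worst}/I$, where $\Delta_{worst}$ is the non-convexity of a single branch. Their loss is $[1-yf/\tau]_+$, with $\tau$ assumed larger than every margin that any network attains. The hinge is therefore never reached, and the risk is a sum of $I$ separate terms. They left other losses as an open question.

A non-affine loss couples the branches once for each data point. The Shapley--Folkman lemma then has to be applied in a dimension that grows with the sample size and is infinite for the population risk. Later works treat smooth objectives without the constraint~\cite{Wang,BLOPW}, or ReLU networks beyond a critical width that is bounded in terms of the sample size~\cite{PE,WEP}. They do not decide whether the rate $1/I$ holds for the hinge loss itself. We show that it does not, even for ordinary ReLU networks in dimension five. Our conclusion is that \emph{the smoothness of the loss determines how quickly additional branches close the duality gap.}

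\medskip
\noindent\textbf{Our Contributions.} We prove three results.

First, we bound the gap for convex losses, vector outputs and arbitrary branches (see Theorem~\ref{thm:upper}). The bound recovers the rate of~\cite{ZSS} for affine losses and the rate of~\cite{BLOPW} for smooth unconstrained problems. It improves on the latter when the Kolmogorov widths of the branches decay.

Second, we identify the worst-case gap of every Lipschitz convex margin loss, up to $O(1/I)$, as the cost of adding Gaussian noise to the margin (see Theorem~\ref{thm:sharp}). This gives the exact leading constant for the hinge loss and characterizes the Lipschitz margin losses to which the rate of~\cite{ZSS} extends.

Finally, we determine the exponent of the gap for ReLU networks in every dimension $d\ge2$ (see Theorem~\ref{thm:relu}). The main work here is the lower bound.

\medskip
\noindent\textbf{Notation.} Let $[I]=\{1,\dots,I\}$ and $[t]_+=\max\{t,0\}$. We write $\|\cdot\|$ for the Euclidean norm or the norm of a Hilbert space, $\be_j$ for a coordinate vector, and $Z$ for a standard Gaussian variable. The space $L_2(\cP)$ consists of the square-integrable $\R^q$-valued functions of $(\x,y)\sim\cP$. The positive constants $c,C$ may change from line to line and never depend on $I$.

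\section{Duality Gap of Multi-Branch Neural Networks with General Losses}
We begin with arbitrary branches and study how the gap depends on the loss.

\medskip
\noindent\textbf{Network Setup.} For $\w=(\w_{(1)},\dots,\w_{(I)})\in\cW_1\times\dots\times\cW_I$, the output, regularizer and risk are
\[
f(\w;\x)=\frac1I\sum_{i=1}^If_i(\w_{(i)};\x)\in\R^q,\qquad H(\w)=\frac1I\sum_{i=1}^Ih_i(\w_{(i)}),\qquad \cR(F)=\E_{\cP}\,\ell(F,y).
\]
We abbreviate $f(\w;\cdot)$ to $f(\w)$. An empirical risk corresponds to a finitely supported $\cP$. As in~\cite{ZSS}, the primal and dual values are
\[
\infP=\min_{H(\w)\le K}\cR(f(\w)),\qquad \supD=\sup_{\lambda\ge0}\min_{\w}\big\{\cR(f(\w))+\lambda(H(\w)-K)\big\}.
\]
We only require the following regularity. Neither $\cW_i$ nor $h_i$ has to be convex.

\begin{assumption}[Regularity]\label{ass}
Each $\cW_i$ is compact. The maps $h_i:\cW_i\to\R$, $f_i:\cW_i\to L_2(\cP)$ and $\cR:L_2(\cP)\to\R$ are continuous, and the primal problem is feasible.
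\end{assumption}

\noindent\textbf{Convex Losses.} Our upper bound holds even against the fully convexified value
\[
\infC=\inf\Big\{\cR\Big(\frac1I\sum_i\E_{\mu_i}f_i\Big):\ \frac1I\sum_i\E_{\mu_i}h_i\le K\Big\},
\]
where $\mu_i$ ranges over finitely supported distributions on $\cW_i$. The loss enters through its modulus of smoothness
\[
\omega(t)=\sup_{y,\ \bu,\ \|\bv\|\le t}\big\{\ell(\bu+\bv,y)+\ell(\bu-\bv,y)-2\ell(\bu,y)\big\}.
\]
The architecture and the data enter through the Kolmogorov widths
\[
\kappa_j=\inf_{\dim V\le j}\ \max_i\sup_{\bu,\bv\in\cW_i}\mathrm{dist}\big(f_i(\bu)-f_i(\bv),V\big),\qquad \rho_I=\frac1I\Big(\sum_{j=0}^{I-1}\kappa_j^2\Big)^{1/2},
\]
where $V$ ranges over linear subspaces of $L_2(\cP)$. Thus $\kappa_0$ is the largest diameter of a branch.

We also need the non-convexity of one branch. For a convex combination $F$ of network functions, let $g_F(\x,y)$ be the minimum-norm subgradient of $\ell(\cdot,y)$ at $F(\x)$, and let $\phi_{i,F}(\bu)=\E_\cP\langle g_F,f_i(\bu)\rangle$. Define
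\[
\Delta=\sup_{i,F,\mu_i}\Big[\inf\{\phi_{i,F}(\bu):\bu\in\cW_i,\ h_i(\bu)\le\E_{\mu_i}h_i\}-\E_{\mu_i}\phi_{i,F}\Big]_+.
\]

\begin{theorem}\label{thm:upper}
Let $\ell(\cdot,y)$ be convex for every $y$. Under Assumption~\ref{ass},
\[
0\le\infP-\supD\le\infP-\infC\le\frac{\Delta}{I}+22\,\omega(\rho_I).
\]
\end{theorem}

Under the margin assumption of~\cite{ZSS}, we may replace the loss by $1-yf/\tau$, for which $\omega=0$. Their $\cW_i$ and $h_i$ are convex, and evaluating their definition of $\Delta_{worst}$ at the barycenter of $\mu_i$ shows that $\Delta\le\Delta_{worst}$. So the bound becomes $\Delta_{worst}/I$. Saving the factor $2$ in separable problems is not new~\cite{UB,BT}.

If the loss is $L$-Lipschitz, taking the atom of $\mu_i$ with the smallest $h_i$ gives $\Delta\le L\kappa_0$. Since $\omega(t)\le2Lt$, we obtain
\begin{equation}\label{eq:lip}
\infP-\supD\le45L\rho_I.
\end{equation}
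If the gradient of the loss is $\beta$-Lipschitz, then $\omega(t)\le\beta t^2$. As $\rho_I\le\kappa_0/\sqrt I$, the multi-class cross-entropy loss therefore has gap at most $(\sqrt2\kappa_0+11\kappa_0^2)/I$.

The widths are often easy to estimate. With $n$ samples, $\kappa_j=0$ for $j\ge nq$, so $\rho_I\le\kappa_0\sqrt{\min\{I,nq\}}/I$. Alternatively, let the inputs lie in $[0,1]^d$ with $d\ge3$, and let the branches be uniformly bounded and uniformly Lipschitz in $\x$. Piecewise constant approximation gives $\kappa_j=O(j^{-1/d})$, so $\rho_I=O(I^{-1/2-1/d})$ regardless of the depths of the branches.

\medskip
\noindent\textbf{Worst-Case Gap.} Now let $q=1$ and $y\in\{\pm1\}$, and consider a margin loss $\ell(yf)$. For $B>0$, let $G_I(\ell,B)$ be the supremum of $\infP-\supD$ over all instances with $I$ branches that satisfy Assumption~\ref{ass} and $|f_i(\bu;\x)-f_i(\bv;\x)|\le2B$ for all $i,\bu,\bv,\x$. Put
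\[
\Gamma(\sigma)=\sup_{u\in\R}\big\{\E\,\ell(u+\sigma Z)-\ell(u)\big\}.
\]

\begin{theorem}\label{thm:sharp}
Let $\ell:\R\to\R$ have Lipschitz constant $L\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\ell$ is convex, then $\big|G_I(\ell,B)-\Gamma(B/\sqrt I)\big|\le8LB/I$ for all $I\ge2$.
\item[(ii)] If $\ell$ is not convex, then $\inf_IG_I(\ell,B)>0$.
\item[(iii)] $G_I(\ell,B)=O(1/I)$ if and only if $\ell$ is convex and has a Lipschitz derivative.
\end{enumerate}
The lower bounds already hold for $\cW_i=[0,1]$ and $h_i(w)=w$.
\end{theorem}

For the $\tau$-hinge loss $[1-u/\tau]_+$, the supremum in $\Gamma$ is attained at $u=\tau$. So without the margin assumption,
\[
\Big|G_I(\ell,B)-\frac{B}{\tau\sqrt{2\pi I}}\Big|\le\frac{8B}{\tau I}.
\]

\noindent\textbf{Implications for Loss Designs.} In the worst case, a gap of $\epsilon$ takes $\Theta(\epsilon^{-2})$ branches under the hinge loss and $O(\epsilon^{-1})$ branches under the logistic loss. Under the ramp loss, no number of branches guarantees a small gap. These statements concern the gap alone, and not the running time of a training algorithm.

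\medskip
\noindent\textbf{Related Works.} Gap estimates for separable problems go back to Aubin and Ekeland~\cite{AE} and were refined in~\cite{UB,BT,KCD,DX}. For a non-affine loss, that format needs a coupling constraint for each data point. Wang~\cite{Wang} studied smooth functions of an average in $\R^N$. The closest result to Theorem~\ref{thm:upper} is that of Bonnans et al.~\cite{BLOPW}, who bounded $\infP-\infC$ by $O(\min\{N,I\}/I^2)$ for smooth objectives without a coupling constraint, allowing $N=\infty$. For convex losses in that setting we have $\Delta=0$, and our bound $22\beta I^{-2}\sum_{j<I}\kappa_j^2$ replaces $\kappa_0^2\min\{N,I\}$ by a sum that can be polynomially smaller. Without the constraint, an $O(I^{-1/2})$ bound for Lipschitz losses also follows from Maurey's sampling argument~\cite{Pisier}. Independent sampling, however, does not preserve the constraint. We are not aware of an earlier result of the type of Theorem~\ref{thm:sharp}.

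\section{Duality Gap of One-Hidden-Layer ReLU Networks}
The hard instances in Theorem~\ref{thm:sharp} have tailored branches and a growing input dimension. We now fix both the architecture and the dimension.

\medskip
\noindent\textbf{Network Setup.} Each branch is one ReLU neuron on $\R^d$ with weight decay:
\begin{equation}\label{eq:relu}
f(\w;\x)=\frac1I\sum_{i=1}^Ia_i[\langle\bu_i,\x\rangle]_+,\qquad (a_i,\bu_i)\in[-1,1]^{d+1},\qquad h_i=\frac12\big(a_i^2+\|\bu_i\|^2\big).
\end{equation}
The loss is $[1-yf]_+$. Fix a radius $R_{\rm in}\ge12$. Let $\GR$ be the supremum of $\infP-\supD$ over all $K\ge0$ and all distributions with $\|\x\|\le R_{\rm in}$ and $y\in\{\pm1\}$.

\begin{theorem}\label{thm:relu}
Let $\alpha=\frac12+\frac{3}{2(d-1)}$. There are $c,C>0$, depending only on $d$ and $R_{\rm in}$, such that for all sufficiently large $I$,
\[
\begin{array}{rcccll}
c\,I^{-1}&\le&\GR&\le&C\,I^{-1}&\quad\text{if }d=2,3,\\[2pt]
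c\,I^{-1}&\le&\GR&\le&C\,I^{-1}\sqrt{\log I}&\quad\text{if }d=4,\\[2pt]
c\,I^{-\alpha}(\log I)^{-16}&\le&\GR&\le&C\,I^{-\alpha}&\quad\text{if }d\ge5.
\end{array}
\]
\end{theorem}

For example, the exponent is $2/3$ when $d=10$. Network~\eqref{eq:relu} meets every hypothesis of~\cite[Theorem~1]{ZSS} except the margin assumption, and it has $\Delta_{worst}\le2R_{\rm in}\sqrt d$. So that assumption cannot be removed when $d\ge5$, whatever constant replaces $2$. The loss is uniformly Lipschitz in $\x$, so every population risk is a uniform limit of empirical risks. Hence the lower bounds also hold for empirical risks with sufficiently many samples.

\medskip
\noindent\textbf{Related Works.} Pilanci and Ergen~\cite{PE} and Wang, Ergen and Pilanci~\cite{WEP} proved strong duality for two-layer and parallel ReLU networks with unbounded weights, beyond a critical width that they bound by $nq+1$. These results give no rate for the population risk. The exponent $\alpha$ is familiar from the approximation of zonoids and of infinitely wide networks~\cite{BLM,Mat,SX,Siegel}, and our upper bound uses the same geometry. Lower bounds on approximation do not by themselves yield a duality gap, because $(\mathbf P)$ and $(\mathbf D)$ both optimize over networks of the \emph{same} width. We have to show that the optimal risk at width $I$ is a non-convex function of $K$, at nearly the scale of the approximation error.

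\section{Our Techniques and Proof Sketches}
Theorem~\ref{thm:upper} rests on technique (a), Theorem~\ref{thm:sharp} on (b), and the lower bound of Theorem~\ref{thm:relu} on (c) and (d). Complete proofs are in the appendices.

\medskip
\noindent\textbf{(a) Multi-Scale Shapley--Folkman Lemma.} We round a solution of $(\mathbf C)$ by a martingale that keeps the regularizer constant. While $k$ coefficients are fractional, there is enough freedom to make no error in the best subspace of dimension about $k/4$. Adding the variances over $k$ gives $\sum_j\kappa_j^2$ (see Lemma~\ref{lem:round}). The first-order change in the risk has mean zero, so only $\omega$ and one last branch contribute. The scheme follows the iterated rounding of Beck and Fiala~\cite{BF}, and the bound is reminiscent of Banaszczyk's bound for ellipsoids~\cite{Ban}.

\medskip
\noindent\textbf{(b) Gaussian Comparison.} The dual value is an average of the risks of two networks. We choose between their branches by a random walk with small isotropic steps, in the spirit of~\cite{LM}. As in~\cite{LRR}, each step is orthogonal to the current position. This yields a deterministic variance bound, and Lindeberg's method compares the error with a Gaussian. For the lower bound, we build two networks whose branches cancel, while mixtures of them do not.

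\medskip
\noindent\textbf{(c) A Hidden Network.} There are $e^{cI}$ ReLU networks at mutual $L_1$ distance $cI^{-\alpha}$ (see Lemma~\ref{lem:pack}). By the pigeonhole principle, as in Beck's partial coloring method~\cite{Beck}, two of them nearly agree on any given $cI/\log I$ points. Their difference $g$ is nearly invisible on these points. We design a risk that rewards correlation with $g$ and penalizes any change on the points.

\medskip
\noindent\textbf{(d) Few Neurons Cannot Hide.} With a fraction $t$ of the extra budget that $g$ needs, the dual collects a fraction $t$ of the reward. In the primal, weight decay lets only $O(tI)$ neurons be non-affine on the relevant region. A sampling inequality (see Lemma~\ref{lem:sample}) shows that they collect at most $t^{2-\alpha}I^{-\alpha}$, up to logarithms. For small $t$, this is much less than $tI^{-\alpha}$ when $\alpha<1$, that is, when $d\ge5$.

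\section{Conclusions}
We have extended the multi-branch duality bound to general convex losses and found the worst-case gap of Lipschitz convex margin losses up to $O(1/I)$. The rate $1/I$ holds for smooth convex losses. It fails for the hinge loss, already for ReLU networks in dimension five. Two questions remain open: the logarithmic factors in Theorem~\ref{thm:relu}, and whether its lower bound holds without the box constraint on the weights, which our proof uses.

\appendix
\section{Proofs of Theorem~\ref{thm:upper}: Duality Gap with Convex Losses}
We start with a standard description of the dual value.

\begin{lemma}\label{lem:two}
Under Assumption~\ref{ass}, $\supD$ is the minimum of $(1-s)\cR(f(\w^0))+s\cR(f(\w^1))$ over all $\w^0,\w^1$ and $s\in[0,1]$ with $(1-s)H(\w^0)+sH(\w^1)\le K$.
\end{lemma}
\begin{proof}
The set $\cY=\{(H(\w),\cR(f(\w)))\}\subset\R^2$ is compact. By the minimax theorem, $\supD=\min\{r:(k,r)\in\conv(\cY),\ k\le K\}$. A minimizer is not interior to $\conv(\cY)$, so it lies on a supporting line. It is therefore a convex combination of two points of $\cY$ on that line.
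\end{proof}

\noindent\textbf{Technique (a): Multi-Scale Shapley--Folkman Lemma.}

\begin{lemma}\label{lem:round}
For each $i\in[I]$, let $(v_{ia})_a$ be finitely many vectors in a Hilbert space, with real costs $(c_{ia})_a$ and a probability vector $(z^0_{ia})_a$. Let $\kappa_0\ge\kappa_1\ge\cdots$. Suppose that for each $j$, all differences $v_{ia}-v_{ia'}$ are within $\kappa_j$ of a subspace $V_j$ of dimension at most $j$. Then there is a random family $\z$ of probability vectors, taking finitely many values, such that:
\begin{enumerate}
\item[(1)] all but at most one of the $I$ vectors are point masses, and $\sum c_{ia}z_{ia}=\sum c_{ia}z^0_{ia}$;
\item[(2)] $\E\z=\z^0$ and $\E\big\|\sum(z_{ia}-z^0_{ia})v_{ia}\big\|^2\le7\sum_{j<I}\kappa_j^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Translate each block $i$ so that one of its vectors is $0$. Then every $v_{ia}$ is within $\kappa_j$ of $V_j$. Call a coordinate \emph{live} if it lies in $(0,1)$. A block with a live coordinate has at least two of them. Start from $\z^0$, and repeat the following step while at least two blocks have live coordinates.

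Let $k\ge4$ be the number of live coordinates, and call $j=\lfloor k/4\rfloor-1$ the \emph{level} of the step. Let $\Pi$ be the orthogonal projection onto $V_j$. Consider the vectors $\bde$ that are supported on the live coordinates, sum to zero in each block, and satisfy $\sum c_{ia}\delta_{ia}=0$ and $\sum\delta_{ia}\Pi v_{ia}=0$. They form a space of dimension at least $k-k/2-1-j\ge k/4$. On this space, the map $\bde\mapsto\sum\delta_{ia}v_{ia}=\sum\delta_{ia}(v_{ia}-\Pi v_{ia})$ has squared Hilbert--Schmidt norm at most $k\kappa_j^2$. So the space contains some $\bde\ne0$ with
\begin{equation}\label{eq:dir}
\Big\|\sum\delta_{ia}v_{ia}\Big\|^2\le4\kappa_j^2\|\bde\|^2.
\end{equation}
The line $\z+\R\bde$ meets the unit cube in a segment. Move to one of its endpoints, with probabilities that give the step mean zero. Each step reduces $k$, so the process stops, and (1) and $\E\z=\z^0$ hold.

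Let $m_j$ be the expected sum of the squared lengths of the steps at level $j$. The potential $\Phi(\z)=\sum z_{ia}(1-z_{ia})$ satisfies $0\le\Phi\le\min\{k/4,I\}$. Its conditional expected decrease in a step equals the conditional expected squared length of that step. Once the level is at most $j$, we have $k\le4j+7$. Hence $m_0+\dots+m_j\le\min\{j+7/4,I\}$. By orthogonality of martingale increments, \eqref{eq:dir} and summation by parts,
\[
\E\Big\|\sum(z_{ia}-z^0_{ia})v_{ia}\Big\|^2\le4\sum_jm_j\kappa_j^2\le4\Big(\frac74\kappa_0^2+\sum_{1\le j<I}\kappa_j^2\Big)\le7\sum_{j<I}\kappa_j^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:two} and the convexity of $\cR$ give $\infC\le\supD\le\infP$. If $\rho_I=0$, all networks compute the same function and the three values agree. So let $\rho_I>0$.

A second difference with step $n\bv$, where $n\in\mathbb N$, is a sum of $n^2$ second differences with step $\bv$. Thus $\omega(nt)\le n^2\omega(t)$, and $\omega(t)\le(1+t/\rho_I)^2\omega(\rho_I)$. Take any $(\mu_i)$ that is feasible for $(\mathbf C)$, and let $F=\frac1I\sum_i\E_{\mu_i}f_i$. For $e\in L_2(\cP)$, we have $\ell(F\pm e,y)\ge\ell(F,y)\pm\langle g_F,e\rangle$ pointwise. This shows that $\langle g_F,e\rangle$ is integrable. Combined with the definition of $\omega$, it also gives the pointwise bound
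\begin{equation}\label{eq:taylor}
\ell(F+e,y)\le\ell(F,y)+\langle g_F,e\rangle+\big(1+\|e(\x,y)\|/\rho_I\big)^2\omega(\rho_I).
\end{equation}

Fix $\epsilon>0$. Apply Lemma~\ref{lem:round} to the values of $f_i$ and $h_i$ at the atoms of $\mu_i$, with $\kappa_j+\epsilon$ in place of $\kappa_j$. If a block $i$ is left with a distribution $\mu_i'$ that is not a point mass, choose $\w_{(i)}$ with
\[
h_i(\w_{(i)})\le\E_{\mu_i'}h_i,\qquad\phi_{i,F}(\w_{(i)})\le\E_{\mu_i'}\phi_{i,F}+\Delta+\epsilon.
\]
This choice changes the output by at most $\kappa_0/I\le\rho_I$ in $L_2(\cP)$. We obtain a random $\w$ that is always feasible. The error $e=f(\w)-F$ satisfies
\[
\E\,\E_\cP\langle g_F,e\rangle\le(\Delta+\epsilon)/I,\qquad\big(\E\|e\|_{L_2(\cP)}^2\big)^{1/2}\le\sqrt7(\rho_I+\epsilon)+\rho_I.
\]
Take expectations in \eqref{eq:taylor} and let $\epsilon\to0$. This gives $\infP\le\cR(F)+\Delta/I+(2+\sqrt7)^2\omega(\rho_I)$. Since $(2+\sqrt7)^2<22$, taking the infimum over $(\mu_i)$ completes the proof.
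\end{proof}

\section{Proofs of Theorem~\ref{thm:sharp}: Worst-Case Duality Gap}
Throughout this section, $b=2B/I$. For convex $\ell$, the function $\Gamma$ is non-decreasing and $L$-Lipschitz on $[0,\infty)$.

\medskip
\noindent\textbf{Technique (b): Gaussian Comparison.}

\begin{proof}[Proof of the upper bound in (i)]
Let $\w^0,\w^1,s$ attain the minimum in Lemma~\ref{lem:two}. For $\z\in[0,1]^I$, put
\[
M(\z)=yf(\w^0;\x)+\sum_iz_iv_i,\qquad v_i=\frac yI\big(f_i(\w^1_{(i)};\x)-f_i(\w^0_{(i)};\x)\big),\qquad c_i=h_i(\w^1_{(i)})-h_i(\w^0_{(i)}).
\]
Then $|v_i|\le b$, and $\z^0=(s,\dots,s)$ satisfies $\E_\cP\ell(M(\z^0))\le\supD$ by convexity. Every $\z\in\{0,1\}^I$ with $\langle\mathbf c,\z\rangle\le\langle\mathbf c,\z^0\rangle$ defines a feasible network with margin $M(\z)$. We round $\z^0$ in two phases, neither of which depends on $(\x,y)$. Let
\[
\Phi(\z)=\sum_iz_i(1-z_i)=I/4-\|\z-\tfrac12\mathbf1\|^2.
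\]

\emph{Phase 1.} Fix $0<\gamma\le1/(4I)$, and repeat the following while $\Phi>2$. The number $k$ of coordinates in $[\gamma,1-\gamma]$ is at least $4\Phi-1$. The vectors supported on these coordinates and orthogonal to $\mathbf c$ and $\z-\frac12\mathbf1$ form a space of dimension at least $k-2$. Choose $\bde$ uniformly from an orthonormal basis of this space, and add $\pm\gamma\bde$ to $\z$ with a uniform sign.

Each step stays in the cube and lowers $\Phi$ by exactly $\gamma^2$. So the number $T\le I/\gamma^2$ of steps and the value $\Phi_t$ before step $t$ are deterministic. Fix $(\x,y)$, and let $M_t$ be the margin after step $t$. The increment $M_t-M_{t-1}$ has conditional mean zero and size at most $\gamma b\sqrt I$. Its conditional variance is at most
\[
\gamma^2b^2\frac{k}{k-2}\le\gamma^2b^2\Big(1+\frac1{\Phi_t}\Big)=:\sigma_t^2.
\]
Comparison with an integral gives
\begin{equation}\label{eq:var}
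b^2+\sum_t\sigma_t^2\le b^2(1+I/4+\log I)\le(B/\sqrt I+b)^2.
\end{equation}
Let $U_t(u)=\E\,\ell\big(u+(b^2+\sum_{t'>t}\sigma_{t'}^2)^{1/2}Z\big)$. These functions are convex, with $|U_t'''|\le CL/b^2$ and $U_{t-1}(u)=\E U_t(u+\sigma_tZ)$. Two Taylor expansions give
\[
\E[U_t(M_t)\mid\text{past}]\le U_t(M_{t-1})+\tfrac12\sigma_t^2U_t''(M_{t-1})+O(\gamma^3)=U_{t-1}(M_{t-1})+O(\gamma^3),
\]
where the implied constants depend only on $I,L,B$. Summing over $t$, and using $\ell\le U_T$ and \eqref{eq:var},
\[
\E\,\ell(M_T)\le\ell(M_0)+\Gamma(B/\sqrt I)+Lb+O(\gamma).
\]

\emph{Phase 2.} While two coordinates are fractional, take a non-zero direction that is supported on them and orthogonal to $\mathbf c$. Move with mean zero to an endpoint of the corresponding segment in the cube. Since $\Phi\le2$, the squared step lengths have expected sum at most $2$. The total change in $M$ thus has variance at most $2b^2\cdot2$, and mean absolute value at most $2b$. Round the last fractional coordinate in a direction that does not increase $\langle\mathbf c,\z\rangle$. This changes $M$ by at most $b$.

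The final network is feasible. Integrating over $\cP$ and letting $\gamma\to0$ gives $\infP\le\supD+\Gamma(B/\sqrt I)+4Lb$.
\end{proof}

\begin{proof}[Proof of the lower bound in (i)]
Both $G_I$ and $\Gamma$ are unchanged when $\ell(u)$ is replaced by $\ell(-u)$. So we may assume that the slope of $\ell$ tends to $-L$ at $-\infty$. Let $m=\lfloor I/2\rfloor$, $\cW_i=[0,1]$, $h_i(w)=w$ and $K=m/I$. For $\x=(x_0,\dots,x_{2m})\in\R\times[-1,1]^{2m}$, define
\[
f_i(w_i;\x)=x_0+2Bx_i\zeta_i,\qquad\zeta_i=[(m+1)w_i-m]_+,\qquad i\le2m.
\]
If $I$ is odd, let $f_I=x_0$. In a feasible network, at most $m$ of the $\zeta_i$ are non-zero.

Fix $u\in\R$ and $\eta=m^{-1/2}$. Let $\br$ be uniform on the vectors in $\{\pm1\}^{2m}$ with zero sum. All labels are $1$. The input is $(u,\br)$ with probability $1-\eta$, and $(u',\mathbf1)$ with probability $\eta$. As $u'\to-\infty$, the risk minus the constant $\eta\ell(u')$ converges uniformly to
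\[
J=(1-\eta)\,\E\,\ell\Big(u+b\sum_i\zeta_ir_i\Big)-\eta Lb\sum_i\zeta_i.
\]
So $G_I$ is at least the gap of the objective $J$. Mixing $\w=\mathbf0$ with the network that has $w_1=\dots=w_{2m}=1$ shows that the dual value is at most $(1-\eta)\ell(u)-\eta Lbm$.

Let $X=b\sum_{i\le m}r_i$. The $r_i$ are negatively correlated, so $\E|X|\le b\sqrt m$. For a feasible network, average $(\zeta_i)$ over the permutations of an $m$-element set containing its support. By convexity and symmetry,
\[
J\ge(1-\eta)\E\,\ell(u+\bar\zeta X)-\eta Lbm\bar\zeta\quad\text{for some }\bar\zeta\in[0,1].
\]
The right side is non-increasing in $\bar\zeta$, because $L\,\E|X|\le\eta Lbm$. Hence
\begin{equation}\label{eq:low}
G_I\ge(1-\eta)\big(\E\,\ell(u+X)-\ell(u)\big)\ge\E\,\ell(u+X)-\ell(u)-Lb.
\end{equation}

It remains to compare $X$ with a Gaussian. Take $\br'$ uniform on $\{\pm1\}^{2m}$, and put $\Sigma=\sum_ir_i'$ and $X'=\frac b2(\sum_{i\le m}r_i'-\sum_{i>m}r_i')$. Generate $\br$ by flipping $|\Sigma|/2$ uniformly chosen entries of $\br'$ that have the majority sign. Then $\E[X\mid\br']=\frac{m}{m+|\Sigma|/2}X'$, and so
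\[
\E\big|\E[X\mid\br']-X'\big|\le\frac{\E|\Sigma X'|}{2m}\le\frac b2
\]
by the Cauchy--Schwarz inequality. A sum of $n$ independent signs is within $1$-Wasserstein distance $1$ of $\sqrt nZ$~\cite{Gold}. Also, $\frac b2\sqrt{2m}$ is within $b/2$ of $B/\sqrt I$. Jensen's inequality and these three estimates give $\E\,\ell(u+X)\ge\E\,\ell(u+BZ/\sqrt I)-\frac32Lb$. Substituting into \eqref{eq:low} and taking the supremum over $u$ yields $G_I\ge\Gamma(B/\sqrt I)-5LB/I$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Convexity is a local property. So if $\ell$ is not convex, it exceeds its chord at some point $u_*$ of an interval of length at most $2B$. If the chord is horizontal, move one endpoint towards $u_*$ until its value lies strictly between the old value and $\ell(u_*)$. Next, shrink the interval to the component around $u_*$ on which $\ell$ exceeds the chord. Name the endpoints so that $\ell(u_1)<\ell(u_0)$. Take $y=1$, $f_i(w)=u_0+w(u_1-u_0)$ and $h_i(w)=w$ on $[0,1]$, and $K=1/2$. Then
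\[
\infP=\min_{0\le t\le1/2}\ell\big(u_0+t(u_1-u_0)\big)>\tfrac12\big(\ell(u_0)+\ell(u_1)\big)\ge\supD.
\]
The two middle terms do not depend on $I$, which proves (ii).

If $\ell$ is convex and $\ell'$ is $\beta$-Lipschitz, then $\Gamma(\sigma)\le\beta\sigma^2/2$, and (i) gives $G_I=O(1/I)$. Conversely, suppose $G_I=O(1/I)$. Then $\ell$ is convex by (ii). Its second differences are non-negative and non-decreasing in the step, so $\Gamma(\sigma)\ge\frac12\Pr(|Z|\ge1)\,\omega(\sigma)$. By (i) and monotonicity, $\omega(t)=O(t^2)$ as $t\to0$. The distributional second derivative of $\ell$ is therefore bounded, and $\ell'$ is Lipschitz.
\end{proof}

\section{Proofs of Theorem~\ref{thm:relu}: Duality Gap of ReLU Networks}
Let $k=d-1$, so that $\alpha=\frac12+\frac3{2k}$. Constants may depend on $d$ and $R_{\rm in}$. The upper bounds follow from \eqref{eq:lip} and the next lemma, whose covering argument is adapted from~\cite{Mat,Siegel}.

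\begin{lemma}\label{lem:width}
For network~\eqref{eq:relu} and any distribution with $\|\x\|\le R_{\rm in}$, we have $\kappa_j\le C(1+j)^{-3/(2k)}$.
\end{lemma}
\begin{proof}
By homogeneity, it suffices to approximate $[\langle\bu,\cdot\rangle]_+$ for $\bu$ in each of the $2d$ facets of $[-1,1]^d$. A facet is an affine family with $k$ parameters, so the sets $A_\bu=\{\x:\langle\bu,\x\rangle>0\}$ have VC dimension at most $k$~\cite{WD}. By Haussler's theorem~\cite{Hau}, under any probability measure they have a $\delta$-net of size $C\delta^{-k}$ for the measure of the symmetric difference.

Apply this to the average of the input distribution and the uniform distribution on the unit sphere. Under the latter, the measure of $A_\bu\triangle A_\bv$ is proportional to the angle between $\bu$ and $\bv$. So every $\bu$ has a net point $\bv$ in its facet with $\cP(A_\bu\triangle A_\bv)\le2\delta$ and $\|\bu-\bv\|\le C\delta$. The function $[\langle\bu,\x\rangle]_+-\langle\bu,\x\rangle1_{A_\bv}(\x)$ vanishes outside $A_\bu\triangle A_\bv$. On that set, its absolute value is at most $|\langle\bu-\bv,\x\rangle|\le C\delta$. Thus every neuron is within $C\delta^{3/2}$ of the span of the $C\delta^{-k}$ functions $x_l1_{A_\bv}(\x)$.
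\end{proof}

For the lower bounds, we first describe a class of objectives that the hinge loss can express.

\begin{lemma}\label{lem:real}
Let $\nu$ be a signed measure on $\{\|\x\|\le6\}$ with total variation at most $10$. Let $\x_1,\dots,\x_N$ lie in this ball, and let $p\in[\frac12,1]$ and $A\in[0,8]$. For every $K\ge0$, the objective
\[
J(\w)=\int f(\w;\x)\,d\nu(\x)+\frac AN\sum_{l=1}^N|f(\w;\x_l)-p|+\mathrm{const}
\]
has duality gap at most $C\,\GR$.
\end{lemma}
\begin{proof}
The network is positively homogeneous, and $|f(\x)|\le\sqrt d\|\x\|$. With $\varsigma=1/(6\sqrt d)$, every $\|\x\|\le6$ satisfies
\[
|f(\x)-p|=2p[1-f(\x/p)]_++f(\x)-p,\qquad\pm f(\x)=\varsigma^{-1}\big([1\pm f(\varsigma\x)]_+-1\big).
\]
Up to an additive constant, $J$ is therefore the integral of the hinge loss against a positive measure of mass at most $C$, carried by labelled points of norm at most $12$. Normalizing this measure proves the claim.
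\end{proof}

Write $\bu_i=(u_{i1},\bu_i')$ and $s_i=1-a_iu_{i1}\ge0$. Define
\[
S(\w)=1-f(\w;\be_1)+f(\w;-\be_1)=\frac1I\sum_is_i.
\]
We will use the elementary inequalities
\begin{equation}\label{eq:park}
|u_{i1}|\ge1-s_i,\qquad h_i\ge1-s_i+\tfrac12\|\bu_i'\|^2.
\end{equation}

\begin{proof}[Proof that $\GR\ge c/I$ for all $d\ge2$]
Let $K=1+1/(8I)$ and $J=3S-T$, where
\[
T=f(\tfrac12\be_1+\be_2)+f(\tfrac12\be_1-\be_2)-f(\be_1)=\frac1I\sum_ia_i\big[|u_{i2}|-\tfrac12|u_{i1}|\big]_+.
\]
By \eqref{eq:park}, a feasible network has $\sum_iu_{i2}^2\le2IS+\frac14$, and
\[
IT\le\sum_i\big[|u_{i2}|-\tfrac12\big]_++\tfrac12IS\le\sum_i\big[u_{i2}^2-\tfrac14\big]_++\tfrac12IS\le\tfrac52IS.
\]
So the primal value is non-negative. The network with all neurons equal to $(1,\be_1)$ has $(H,J)=(1,0)$. Changing one neuron to $(1,\be_1+\be_2)$ gives $(H,J)=(1+\frac1{2I},-\frac1{2I})$. By Lemma~\ref{lem:two} with $s=1/4$, the dual value is at most $-1/(8I)$. Now apply Lemma~\ref{lem:real}.
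\end{proof}

From now on $d\ge5$, so $k\ge4$ and $\alpha\le7/8$, and $I$ is large. Let $\Omega$ be the unit ball of $\R^k$, let $Q$ be the uniform distribution on $\Omega$, and let $\|g\|_1=\int|g|\,dQ$. Let $\cB$ be the closed convex hull in $L_2(Q)$ of the functions $\pm[\langle\bv,\z\rangle+b]_+$ with $\|\bv\|=1$ and $|b|\le1$. We use two known results.
\begin{enumerate}
\item[(F1)] \cite[Theorem~3]{Siegel}. For each $n\ge1$, every $g\in\cB$ is within uniform distance $Cn^{-\alpha}$ of a sum $\sum_{l\le n}c_l[\langle\bv_l,\z\rangle+b_l]_+$ with $\|\bv_l\|=1$, $|b_l|\le1$ and $\sum_l|c_l|\le1$.
\item[(F2)] \cite[Theorem~1]{MSX}. The unit ball of the Sobolev space $W^{(k+3)/2}(L_2(\Omega))$ is contained in $C\cB$.
\end{enumerate}

\noindent\textbf{Technique (c): A Hidden Network.} For a unit vector $\bv_0\in\R^k$, define
\[
\cD(\bv_0)=\big\{\pm[\langle\bth,\z+4\bv_0\rangle-1]_+:\ \|\bth\|\le1,\ \langle\bth,\z+4\bv_0\rangle\ge0\text{ for all }\z\in\Omega\big\}.
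\]
These functions are neurons of the form~\eqref{eq:relu}, evaluated at $\x(\z)=(1,\z+4\bv_0)$. They include $0$ and are bounded by $4$. Note that $\|\x(\z)\|\le6$.

\begin{lemma}\label{lem:pack}
For some $\bv_0$, there are at least $e^{cI}$ functions at mutual $\|\cdot\|_1$-distance at least $cI^{-\alpha}$, each of which is $1/I$ times a sum of $\lfloor I/8\rfloor$ elements of $\cD(\bv_0)$.
\end{lemma}
\begin{proof}
For large $n$, place in $\Omega$ a total of $n$ disjoint rescaled copies of a fixed smooth bump, each of radius $cn^{-1/k}$ and height $1$. Every signed sum of them has $W^s(L_2)$-norm at most $C_sn^{s/k}$. This is immediate for integer $s$ and follows by interpolation for other $s$. By (F2), these sums lie in $\cB$ after multiplication by $cn^{-\alpha}$. The Gilbert--Varshamov bound then gives $e^{cn}$ elements of $\cB$ at mutual $\|\cdot\|_1$-distance at least $cn^{-\alpha}$.

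Cover the unit sphere by $M=M(k)$ caps $\{\bv:\langle\bv,\bv_j\rangle\ge1/2\}$ with $\|\bv_j\|=1$. For $\bv$ in the $j$-th cap and $|b|\le1$, put $\beta=4\langle\bv,\bv_j\rangle-b\in[1,5]$. Then
\[
[\langle\bv,\z\rangle+b]_+=\beta\,[\langle\bv/\beta,\z+4\bv_j\rangle-1]_+\in5\,\conv\,\cD(\bv_j).
\]
So $\cB$ lies in the closure of $5\sum_j\conv\,\cD(\bv_j)$. Given an $\epsilon$-net of each $\conv\,\cD(\bv_j)$, their sums give a $5M\epsilon$-net of $\cB$. Hence, with a smaller $c$, one of the sets $\conv\,\cD(\bv_j)$ contains $e^{cn}$ points at mutual distance at least $cn^{-\alpha}$. Let $\bv_0$ be this $\bv_j$.

Let $I'=\lfloor I/8\rfloor$. For each of these points, apply Lemma~\ref{lem:round} with $I'$ identical blocks and zero costs, and round the last block arbitrarily. By Lemma~\ref{lem:width} and $k>3$, the point is within $CI^{-\alpha}$ of an average of $I'$ elements of $\cD(\bv_0)$, in $L_2(Q)$ and hence in $L_1(Q)$. Take $n=\lfloor c'I\rfloor$, with $c'$ so small that this error is at most a quarter of the separation. Multiplying the averages by $I'/I$ completes the proof.
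\end{proof}

\noindent\textbf{Technique (d): Few Neurons Cannot Hide.} Fix this $\bv_0$. Let $\cF_m$ consist of the functions $\z\mapsto f(\w;\x(\z))-p$ on $\Omega$, where $p\in[0,1]$ and at most $m$ neurons of $\w$ are non-affine functions of $\z\in\Omega$. For a list $\cZ$ of points of $\Omega$, let $Q_\cZ$ be its empirical distribution, and let $\|g\|_\cZ=\int|g|\,dQ_\cZ$.

\begin{lemma}\label{lem:sample}
For every $N\in[I]$, there is a list $\cZ$ of $N$ points such that for all $m\in[I]$ and $g\in\cF_m$,
\[
\|g\|_1\le8\|g\|_\cZ+\frac{C\log I}{N}\Big(1+\frac{m^{2-\alpha}}{I}\Big).
\]
\end{lemma}
\begin{proof}
Every $g\in\cF_m$ is the sum of an affine function bounded by $C$ and of $\sum_{l\le m}c_l[\langle\bv_l,\z\rangle+b_l]_+$, where $\|\bv_l\|=1$, $|b_l|\le1$ and $\sum_l|c_l|\le\sqrt d\,m/I$. Let $r$ range over the $O(\log I)$ scales $1/I,2/I,4/I,\dots$ up to a constant that bounds all these functions.

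By (F1), the $m$-term sum can be replaced, with uniform error at most $r/8$, by a sum with $\min\{m,\lceil C(m/(Ir))^{1/\alpha}\rceil\}$ terms. Round the parameters of this sum and of the affine part to precision $I^{-3}$. We obtain a uniform $r/4$-net of $\cF_m$ with at most $I^{-2}e^{E_m(r)}$ elements, where
\[
E_m(r)=C\Big(1+\min\big\{m,(m/(Ir))^{1/\alpha}\big\}\Big)\log I.
\]
Draw the points of $\cZ$ independently from $Q$. For a net element $\tilde g$, let $A=\{|\tilde g|\ge3r/4\}$. The Chernoff bound gives $\Pr(Q_\cZ(A)<Q(A)/2)\le e^{-NQ(A)/8}$. So the inequality $Q(A)\le2Q_\cZ(A)+8E_m(r)/N$ fails with probability at most $e^{-E_m(r)}$. By a union bound, some $\cZ$ satisfies it for all $m$, $r$ and $\tilde g$. For this $\cZ$ and every $g\in\cF_m$,
\[
Q(|g|\ge r)\le2Q_\cZ(|g|\ge r/2)+8E_m(r)/N.
\]
Pointwise, we have $|g|\le1/I+\sum_rr1\{|g|\ge r\}$ and $\sum_rr1\{|g|\ge r/2\}\le4|g|$. Therefore
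\[
\|g\|_1\le8\|g\|_\cZ+\frac1I+\frac8N\sum_rrE_m(r).
\]
Since $\alpha<1$, the terms $r\min\{m,(m/(Ir))^{1/\alpha}\}$ decay geometrically on both sides of $r=m^{1-\alpha}/I$. Their sum is thus at most $Cm^{2-\alpha}/I$. Together with $\sum_rr\le C$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound for $d\ge5$]
Let $N=\lfloor c_1I/\log I\rfloor$, and take $\cZ$ from Lemma~\ref{lem:sample}. The functions in Lemma~\ref{lem:pack} are bounded by $1$. Divide $[-1,1]^N$ into $(2I)^N$ cubes of side $1/I$. If $c_1$ is small, there are more functions than cubes, so the value vectors of two functions on $\cZ$ lie in the same cube. Their difference has the form
\[
g(\z)=\frac1I\sum_{l=1}^n\xi_l[\langle\bth_l,\z+4\bv_0\rangle-1]_+,\qquad n\le I/4,\quad\xi_l\in\{\pm1\},
\]
with $\bth_l$ as in the definition of $\cD(\bv_0)$. It satisfies $\|g\|_\cZ\le1/I$ and $\epsilon:=\|g\|_1\ge cI^{-\alpha}$.

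\emph{The instance.} For each $l$, let $\w^1$ have the two neurons $(a,\bu)=(\xi_l,\xi_l(1,\pm\bth_l))$. Let its other $I-2n$ neurons be $(1,\be_1)$. Let $\w^0$ be the same network with every $\bth_l$ replaced by $0$. Let $p\ge1/2$ be the fraction of neurons with $a=1$. For $v\ge0$,
\[
[1+v]_++[1-v]_+=2+[v-1]_+,\qquad-[-1-v]_+-[-1+v]_+=-[v-1]_+.
\]
Writing $g_\w(\z)=f(\w;\x(\z))-p$, we therefore have $g_{\w^0}=0$ and $g_{\w^1}=g$. Also $S(\w^0)=S(\w^1)=0$, $H(\w^0)=1$ and $H(\w^1)\le5/4$. Define
\[
J(\w)=S(\w)+8\|g_\w\|_\cZ-\int\mathrm{sign}(g)\,g_\w\,dQ,\qquad K=1+t,\qquad t=c_2(\log I)^{-16},
\]
where $c_2$ is a small constant. Lemma~\ref{lem:real} applies to $J$.

\emph{The dual value.} We have $J(\w^0)=0$ and $J(\w^1)\le8/I-\epsilon\le-\epsilon/2$. By Lemma~\ref{lem:two} with $s=t$, the dual value is at most $-t\epsilon/2$.

\emph{The primal value.} Let $\w$ be feasible, and note that $J(\w)\ge S(\w)+8\|g_\w\|_\cZ-\|g_\w\|_1$. If $S(\w)>t$, then Lemma~\ref{lem:sample} with $m=I$ gives $J(\w)\ge t-CI^{-\alpha}\log^2I>0$.

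Suppose instead that $S(\w)\le t$. By \eqref{eq:park} and feasibility,
\[
\sum_i\big(s_i+\tfrac12\|\bu_i'\|^2\big)\le I\big(t+2S(\w)\big)\le3tI.
\]
Since $\|\z+4\bv_0\|\le5$, a neuron that is non-affine on $\Omega$ has $|u_{i1}|<5\|\bu_i'\|$. By \eqref{eq:park}, it then has $s_i\ge1/2$ or $\|\bu_i'\|\ge1/10$, so it contributes at least $1/200$ to the sum above. Thus $g_\w\in\cF_m$ for $m=\lfloor600tI\rfloor$. Lemma~\ref{lem:sample} and $1-\alpha\ge1/8$ give
\[
J(\w)\ge-C\log^2I\,\big(I^{-1}+t^{2-\alpha}I^{-\alpha}\big)\ge-\frac{C\log^2I}{I}-Cc_2^{1/8}\,tI^{-\alpha}\ge-\frac{t\epsilon}4,
\]
provided that $c_2$ is small and $I$ is large.

The gap of $J$ is therefore at least $t\epsilon/4\ge cI^{-\alpha}(\log I)^{-16}$. Lemma~\ref{lem:real} completes the proof of Theorem~\ref{thm:relu}.
\end{proof}

\end{document}
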